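# Certifying Learnability from Sublinear Data, Without Distributional Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Kong and Valiant showed that the loss of the best linear predictor in $d$ dimensions can be estimated from $n=o(d)$ examples, provided the distribution is promised to be well behaved. We ask what such a sample proves to someone who accepts no promise. We give an upper confidence bound on the optimal squared loss that is valid for *every* distribution, once an $O(1/n)$ fraction of the population is set aside. On well-conditioned subgaussian data, with $n^{2k+1}\gg d^{2k}\log d$, the bound reaches the loss $\ell_k$ of $k$ conjugate gradient steps run on the population. This is optimal instance by instance. On a random rotation of any Gaussian distribution of effective rank $\Omega(d)$, no valid bound improves on $\ell_k$ while $n^{2k+3}\ll d^{2k+2}$, even if it need only be valid for Gaussians. Thus one more conjugate gradient step becomes provable at each of the sample sizes $d^{2/3},d^{4/5},d^{6/7},\ldots$. We also give an assumption-free bound on the error of the best linear classifier. It is $\epsilon$-accurate with $d^{1-c}$ examples for well-conditioned Gaussian features and any monotone link function.

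## 1 Introduction

Can a sample that is too small to train on convince a skeptic that a good model exists? The usual evidence for a good model is the model itself, checked on held-out data. That evidence requires no faith in any description of the distribution, but it requires enough data to learn. Sublinear estimators of learnability need far less data, but their guarantees rest on assumptions that the same data cannot verify. We show that both advantages can be had together, and we determine how much can be proved in this way.

Take the simplest case, where $x\sim N(0,I_d)$ and $y$ is a linear function of $x$ plus noise. Learning takes on the order of $d$ examples. If the model is taken on trust, $O(\sqrt d)$ examples reveal the noise level [5]. Kong and Valiant [13] obtained sublinear estimators for unknown covariance, given bounds on its spectrum and on the norm of the regression vector. They also showed that estimation needs $\Omega(d)$ examples without such bounds.

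Their lower bound leaves room for a one-sided guarantee: a statement "some linear predictor has loss at most $U$" that is always reliable, and is informative when the data happen to be well behaved. In the isotropic example, we show that about $d^{2/3}$ examples are necessary and sufficient to prove the true noise level in this sense. Our general results have three parts.

1. **No assumptions.** Our bound is valid for all distributions, with no condition on moments, covariance or labels.
2. **An exact answer at each instance.** For Gaussian data, the best provable loss is that of the conjugate gradient method, stopped after a number of steps determined by $\log n/\log d$. Knowing that the data are Gaussian does not improve it.
3. **Classification.** The method also bounds the error of the best halfspace. It needs neither balanced classes nor a known link function.

### 1.1 Motivating Application: Buying data from an untrusted seller

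Kong and Valiant propose a "verify then buy" model, in which a seller reveals enough of a dataset to establish its value but too little to exploit. They leave the formalization of such proofs of value open.

A buyer in this setting cannot rely on a promise about the distribution, since the seller controls it. Suppose the seller commits to an arbitrary dataset and the buyer inspects $n$ independently chosen random rows. Our bound is then valid for the empirical distribution of that dataset, however it was assembled. An honest seller with many more than $n^2$ independent well-behaved examples obtains an informative bound, since with high probability no row is inspected twice. The revealed rows give the buyer almost no predictive power (Proposition 1).

### 1.2 Summary of Results

Let $P$ be a distribution over examples $z=(x,y)\in\mathbb R^d\times\mathbb R$. When second moments exist, write
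$$\Sigma=\mathbf E[xx^T],\qquad \mu=\mathbf E[yx],\qquad \ell(\beta)=\mathbf E(y-\beta^Tx)^2 .$$
A component of mass $o(1/n)$ with enormous isotropic features is absent from the sample, yet it ruins every $\beta$ that is not nearly zero. This is the obstruction of Bahadur and Savage [1], and it forces us to set aside a small part of the population.

**Definition 1.** Let
$$\mathrm{opt}_\gamma(P)=\inf\big\{\mathbf E[(y-\beta^Tx)^2\mathbf 1_A]:\ \beta\in\mathbb R^d,\ P(A)\ge1-\gamma\big\}.$$
A possibly randomized function $U$ of $n$ independent examples is a *$(\gamma,\delta)$-certificate* for a class of distributions if $\Pr[U\ge \mathrm{opt}_\gamma(P)]\ge1-\delta$ for every $P$ in the class.

For $a=(a_0,\ldots,a_k)$ with $a_0=1$, define
$$\beta_a=-\sum_{j=1}^k a_j\Sigma^{j-1}\mu,\qquad \ell_k=\min_a\ell(\beta_a).$$
The vectors $\beta_a$ fill the Krylov space $\mathcal K_k=\mathrm{span}(\mu,\ldots,\Sigma^{k-1}\mu)$. Thus $\ell_0=\mathbf Ey^2$, and $\ell_k$ is the loss after $k$ conjugate gradient steps on the population. It is also the loss of partial least squares with $k$ components [10].

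Call $P$ *$K$-subgaussian* if $\mathbf Ee^{y^2/K^2}\le2$ and $\mathbf Ee^{(u^Tx)^2/K^2}\le 2$ for all unit vectors $u$. The dependence of $y$ on $x$ is unrestricted.

**Theorem 1.** *For every $k\ge0$ and $\delta\in(0,1)$ there are a constant $C$ and a polynomial-time algorithm whose output $U$, on $n\ge C$ examples, has the following properties.*

- *(Soundness.) $U$ is a $(C/n,\delta)$-certificate for the class of all distributions.*
- *(Completeness.) If $P$ is $K$-subgaussian and $n\le d$, then with probability at least $1-\delta$,*
$$U\le\inf_a\Big\{\ell(\beta_a)+C'\|a\|^2\big(\sqrt b+b\log n\big)\Big\},\qquad b=\frac{d^{2k}}{n^{2k+1}},$$
*where $C'$ depends only on $k,\delta,K$. The algorithm is not given $K$.*

For a single fixed $P$, a certificate could have the optimal predictor built in. To exclude this, we multiply the features of all examples by one hidden, uniformly random orthogonal matrix, and call the result a *randomly rotated sample*. The rotation has no effect on procedures that use only labels and inner products, as ours does.

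**Theorem 2.** *Fix $k\ge0$, $\kappa\ge1$ and $\epsilon>0$. Let $P$ be any centered Gaussian distribution with $\mathbf Ey^2=1$, $\|\Sigma\|\le1$ and $\mathrm{tr}\,\Sigma\ge d/\kappa$. Let $U$ be any $(\gamma,\delta)$-certificate for the class of centered Gaussians. On a randomly rotated sample from $P$,*
$$\Pr\big[U<\ell_k-\epsilon-\sqrt{3\gamma}\,\big]\le\delta+C\left(\sqrt{\frac nd}+\sqrt{\frac{n^{2k+3}}{d^{2k+2}}}\right),\tag{1}$$
*where $C$ depends only on $k,\kappa,\epsilon$.*

The two theorems match.

**Corollary 1.** *Fix $k,\kappa,\delta$, and let $d\to\infty$ with $n=\lceil d^\alpha\rceil$, where*
$$\frac{2k}{2k+1}<\alpha<\frac{2k+2}{2k+3}.$$
*Let $C/n\le\gamma=o(1)$, with $C$ as in Theorem 1. Take randomly rotated samples from any sequence of centered Gaussians with $\mathbf Ey^2=1$ and $I/\kappa\preceq\Sigma\preceq I$.*

- *Some $(\gamma,\delta)$-certificate for all distributions satisfies $U\le\ell_k+o(1)$ with probability at least $1-\delta$.*
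- *For each fixed $\epsilon>0$, no $(\gamma,\delta)$-certificate for Gaussians satisfies $U\le\ell_k-\epsilon$ with probability above $\delta+o(1)$.*

Below $d^{2/3}$ examples, no constant amount of explained variance can be certified. If $\Sigma$ has $k$ distinct eigenvalues, all of it can be certified above $d^{2k/(2k+1)}$. In general, the conjugate gradient convergence rate shows that $k=O(\sqrt\kappa\log(1/\epsilon))$ brings $\ell_k$ within $\epsilon$ of the optimum.

The theorems also cover the synthetic spectrum $1/d,2/d,\ldots,1$ used in [13]. Suppose the regression vector has equal weight on all eigenvectors. As $d\to\infty$, the fraction of the explainable variance missed by $k$ steps tends to
$$\min_{\deg r\le k,\ r(0)=1}\int_0^12s\,r(s)^2\,ds,$$
which equals $1$, $1/9$ and $1/36$ for $k=0,1,2$. This gives the following picture.

| Exponent $\alpha$ in $n=d^\alpha$ | Certifiable share of the explainable variance |
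|---|---|
| $0<\alpha<2/3$ | $0$ |
| $2/3<\alpha<4/5$ | $8/9$ |
| $4/5<\alpha<6/7$ | $35/36$ |

In the setting of Corollary 1, the sample that supplies the proof is nearly useless for prediction.

**Proposition 1.** *Let $P$ be a centered Gaussian with $\mathbf Ey^2=1$ and $I/\kappa\preceq\Sigma\preceq I$. Any linear predictor trained on a randomly rotated sample has expected loss at least $1-C_\kappa n/d$ on the rotated distribution.*

#### 1.2.1 Binary Classification

For labels in $\{-1,1\}$, let $\mathrm{err}(P)=\inf_{\beta,t}\Pr[y(\beta^Tx-t)\le0]$. This loss is bounded, so nothing needs to be set aside.

**Theorem 3.** *For all $\epsilon,\delta\in(0,1)$ and $\kappa\ge1$ there are $c>0$ and a polynomial-time algorithm that, for large $d$, uses $\lceil d^{1-c}\rceil$ examples and outputs $U$ with the following properties.*

- *For every distribution $P$ on $\mathbb R^d\times\{-1,1\}$, $U\ge\mathrm{err}(P)$ with probability at least $1-\delta$.*
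- *Suppose $x\sim N(0,\Sigma)$ with $I/\kappa\preceq\Sigma\preceq I$, and $\Pr[y=1\mid x]$ is a nondecreasing function of some linear function of $x$. Then $U\le\mathrm{err}(P)+\epsilon$ with probability at least $1-\delta$.*

**Corollary 2.** *In the setting of Theorem 2, suppose only the signs of the labels are observed. Suppose that $U$ bounds the optimal classification error from above, with probability at least $1-\delta$, for every centered Gaussian. Then the probability that $U<\frac1\pi\arcsin\sqrt{(\ell_k-\epsilon)_+}$ is at most the right side of (1).*

With $k=0$, this says that $o(d^{2/3})$ examples cannot certify any constant advantage over guessing. It also shows that, for $\kappa>1$, the constant $c$ in Theorem 3 must tend to zero with $\epsilon$. Indeed, a noiseless halfspace spread evenly over $k+1$ fixed distinct eigenvalues has error zero, while $\ell_k$ is a positive constant.

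### 1.3 Related Work

Our moment estimators are split-sample versions of those of Kong and Valiant [13]. Dicker [5] and Janson, Barber and Candès [11] give inference for the noise level under Gaussian design assumptions. These guarantees all depend on a model. Ours is weaker in being one-sided, and stronger in holding for every distribution.

The closest work is by Chen, Ferreira Pinto Jr., Harms and Servedio [3], who build on testable learning [16]. Their *distribution-picky* tester accepts halfspaces under the standard Gaussian, and rejects functions far from halfspaces under any distribution. It makes $O(d^{2/3})$ *queries* for fixed accuracy. They also prove that $\Omega(d^{2/3})$ random examples are necessary, by adding variance along the normal vector. Our case $k=1$ uses the same three-batch statistic as their tester. Our calibration step is related to their removal of atypical points, and our lower bound for $k=0$ uses the same kind of spike. We go further by dispensing with queries, handling noise and unknown covariance, and identifying every subsequent threshold for regression. In particular, Theorem 3 gives a distribution-picky tester that uses a sublinear number of random examples.

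The lower bounds of Verzelen and Gassiat [18], refined in [13], match moments using bounded-rank perturbations of the identity. Theorem 2 applies at every covariance of large effective rank. Its proof does not compute a likelihood, and instead uses integration by parts in the style of Malliavin calculus [15]. It also avoids approximating the Gram matrix by a Gaussian matrix, which in the isotropic case requires $n^3\ll d$ [2].

The link between moments, conjugate gradients and one-sided bounds on $\mu^T\Sigma^{-1}\mu$ is classical in numerical analysis [8]. Lemma 2 is a form of the global hypercontractivity of Keevash, Lifshitz, Long and Minzer [12]; see also [6]. Müller, Luo and Barber [14] study limits on the opposite task, proving without assumptions that a model class fits badly. PAC verification [7] uses an untrusted prover who hands over the model.

### 1.4 Limitations and Future Directions

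Our bounds differ by a factor $(\log d)^{1/(2k+1)}$ in the sample size at each threshold. The constants are large, and we have run no experiments. The inspected rows must be random, so a seller who chooses them is not covered. For classification we do not determine the best certifiable error at each exponent.

## 2 The Certificate, Regression Setting

### 2.1 Intuition for Sublinear Certification

The predictor $\beta_a$ has an unbiased estimate $\hat\beta$ whose predictions have variance about $(d/n)^k$. That estimate is useless as a predictor. But for two independent copies, the product $(y-\hat\beta_1^Tx)(y-\hat\beta_2^Tx)$ has mean $\ell(\beta_a)$. Its average over $n$ test points has variance about $(d/n)^{2k}/n=b$.

A skeptic does not accept this variance calculation. She can repeat the experiment and measure the spread, but rare events might make the observed spread misleading. We show that a few quantities, each of which can be bounded from the sample, rule this out. They do not give a sharp bound on the variance. They bound the fourth moment *in terms of* the variance, up to an additive term comparable to $b$, and that makes the observed spread reliable.

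For the lower bound, let $u$ be the direction of the gradient at the $k$th conjugate gradient iterate. Adding strong independent noise to the features along $u$ leaves that iterate's loss unchanged and makes it nearly optimal. Because $u$ is orthogonal to $\mathcal K_k$, the change is hard to detect.

### 2.2 The Certificate

Define
$$v_j=\Sigma^{j-1}\mu,\qquad f_0(z)=y,\qquad f_j(z)=v_j^Tx,\qquad M_0=\mathbf Ey^2,\qquad M_j=\mu^T\Sigma^{j-1}\mu\qquad(j\ge1).$$
Then $\mathbf E[f_if_j]=M_{i+j}$, and hence
$$\ell(\beta_a)=\sum_{i,j=0}^k a_ia_jM_{i+j}.\tag2$$

Take independent batches of $m$ examples, numbered from $0$. Let $\hat\mu_i$ and $\hat\Sigma_i$ be the averages of $yx$ and $xx^T$ over batch $i$. For $j\geq 1$, we have the unbiased estimates
$$\hat v_j=\hat\Sigma_{j-1}\cdots\hat\Sigma_1\hat\mu_0,\qquad \hat f_j(z)=\hat v_j^Tx,\qquad \hat M_j=\hat\mu_j^T\hat v_j .$$
We set $\hat f_0(z)=y$, and let $\hat M_0$ be the average of $y^2$ over batch $0$.

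**Definition 2.** A distribution is *$(\rho,\tau)$-tame to depth $J$* if $\|\Sigma\|\le\rho$ and, almost surely,
$$\|x\|^2\le\rho m\qquad\text{and}\qquad |f_j(z)|\le\tau\rho^j\quad(0\le j\le J).$$
Here $\Sigma$ and $f_j$ are those of the distribution itself.

For a set $A$, let $P_A$ be the *censored* distribution, in which every example outside $A$ is replaced by $(0,0)$. The loss of $\beta$ under $P_A$ is $\mathbf E_P[(y-\beta^Tx)^2\mathbf 1_A]$. The first algorithm finds parameters for which a very slight censoring of $P$ is tame.

> **Algorithm 1: Calibration**
>
> **Input:** depth $J$, batch size $m$, and $\theta\in(0,1/4]$. Let $N=\lceil m/\theta^2\rceil$.
> 1. From $N$ examples, compute $\rho=\max\{1,\ \|\sum_i x_ix_i^T\|/m\}$.
> 2. From $J$ fresh batches, compute $\hat v_1,\ldots,\hat v_J$.
> 3. Draw $N$ fresh examples, called *probes*. Let $\hat\tau$ be the maximum of $|\hat f_j(z)|/\rho^j$ over all probes $z$ and $0\le j\le J$.
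>
> **Output:** $\rho$ and $\tau=\big(J+1+\sqrt{2^J/\theta}\big)^J\hat\tau$.

**Proposition 2.** *For every $P$ there is a nonrandom set $A$ with $P(A^c)\le(J+2)\theta/m$ such that, with probability at least $1-(J+1)(J+3)\theta$, the distribution $P_A$ is $(\rho,\tau)$-tame to depth $J$.*

The algorithm never finds $A$. Its complement is so small that later batches are unlikely to meet it. The next proposition is what makes tameness useful.

**Proposition 3.** *Suppose the batches come from a distribution that is $(\rho,\tau)$-tame to depth $j$, and let $\sigma_j^2=\mathbf{Var}\,\hat M_j$. Then*
$$\mathbf E(\hat M_j-M_j)^4\le C_j\big(\sigma_j+\tau^2\rho^j/m\big)^4,$$
*where $C_j$ depends only on $j$.*

> **Algorithm 2: Certifying the Squared Loss**
>
> **Input:** $k$, $m$, $\theta$, and a number of repetitions $R\ge3$.
> 1. Run Algorithm 1 with $J=2k$.
> 2. Compute $(\hat M_0,\ldots,\hat M_J)$ independently $R$ times, each from $J+1$ fresh batches. Let $\bar M_j$ and $s_j^2$ be the sample means and unbiased sample variances.
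> 3. Set $\Delta=\max_js_j+\tau^2\rho^J/m$.
>
> **Output:** the positive part $U$ of $\ \inf_{a:\,a_0=1}\big\{\sum_{i,j}a_ia_j\bar M_{i+j}+(k+1)\Delta\|a\|^2\big\}$.

Appendix A proves these propositions and Theorem 1.

## 3 The Certificate, Classification Setting

To bound a classification error, we bound the mean of a polynomial that lies above the zero-one loss. Take a polynomial $p(v)=\sum_{r=0}^qp_rv^r$ with $p(v)\ge\mathbf 1\{v\le0\}$ for all real $v$, and a finite set of thresholds $\mathcal T\subset[-L,L]$. The direction we certify is a truncated series for $\Sigma^{-1}\mu$:
$$\beta^\circ=\sum_{j=0}^{k-1}(I-\Sigma)^j\mu=\sum_{j=1}^k\alpha_jv_j,$$
where the $\alpha_j$ depend only on $k$. Each power of the margin is estimated by a product of independent unbiased estimates.

> **Algorithm 3: Certifying the Classification Error**
>
> **Input:** $k,m,\theta,\delta,p,\mathcal T,L$.
> 1. Run Algorithm 1 with $J=k$, and set $\Gamma=(L+\|\alpha\|_12^{k/2}\tau\rho^k)^2$.
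> 2. From fresh batches, compute independent copies $\hat\beta_1,\ldots,\hat\beta_q$ of $\sum_j\alpha_j\hat v_j$.
> 3. Let $T_r(t)$ be the average of $\prod_{l=1}^ry(\hat\beta_l^Tx-t)$ over one more batch, and let $T(t)=\sum_rp_rT_r(t)$.
> 4. Set $\Delta=2\sqrt{|\mathcal T|/\delta}\,\sum_r|p_r|\sqrt{(r+1)\Gamma^r/m}$.
>
> **Output:** $U=\min_{t\in\mathcal T}T(t)+\Delta$.

Appendix B chooses the parameters and proves Theorem 3.

## Appendix A: Proof of Theorem 1

Soundness rests on Propositions 2 and 3. Completeness uses the following bounds, in which $\rho_0=d/m$.

**Proposition 4.** *Let $P$ be $K$-subgaussian and $N\le d$. Then $\mathbf{Var}\,\hat M_j\le C\rho_0^j/m$ for $j\le J$. Moreover, with probability at least $1-\delta/2$, Algorithm 1 returns*
$$\rho\le C\rho_0,\qquad \tau^2\le C\log N\cdot\max_{0\le j\le J}\rho_0^j\rho^{-2j}.$$
*The constant $C$ depends only on $J,\theta,\delta,K$.*

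**Proof of Theorem 1.** We will choose $R$, and then $\theta$, as functions of $k$ and $\delta$. Algorithm 2 uses $2N+Jm+R(J+1)m$ examples. Take the largest $m$ for which this is at most $n$, so that $m\ge n/C$.

*Soundness.* Let $A$ be the set from Proposition 2, and condition on a successful calibration. Suppose first that the examples in step 2 come from $P_A$, and let $M_j$ and $\sigma_j$ refer to $P_A$.

By Chebyshev's inequality, $|\bar M_j-M_j|\le\sigma_j/2$ except with probability $4/R$. If $\sigma_j\le\tau^2\rho^J/m$, this error is at most $\Delta$. Otherwise, Proposition 3 bounds the fourth central moment by $16C_j\sigma_j^4$. Then $\mathbf{Var}(s_j^2)\le16C_j\sigma_j^4/R$, so $s_j\ge\sigma_j/2$ except with probability $32C_j/R$. For large $R$, it follows that
$$|\bar M_j-M_j|\le\Delta\quad\text{for all }j\le J$$
except with probability $\delta/2$.

On this event, (2) and the inequality $\|a\|_1^2\le(k+1)\|a\|^2$ show that the objective at each $a$ is at least the loss of a linear predictor under $P_A$. Hence $U\ge\mathrm{opt}_{P(A^c)}(P)\ge\mathrm{opt}_{C/n}(P)$.

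The actual examples in step 2 equal their censored versions except with probability $R(J+1)(J+2)\theta$. Choose $\theta$ so that this probability and the failure probability of calibration sum to at most $\delta/2$.

*Completeness.* Now let $M_j$ refer to $P$. By Proposition 4 and Markov's inequality, with probability at least $1-\delta/2$ all the numbers $|\bar M_j-M_j|$ and $s_j$ are at most $C\sqrt{\rho_0^J/m}\le C'\sqrt b$. On the event in Proposition 4 we have $1\le\rho\le C\rho_0$, so
$$\tau^2\rho^J\le C\log n\cdot\max_{j\le J}\rho_0^j\rho^{J-j}\le C'\rho_0^J\log n .$$
Thus $\Delta\le C'(\sqrt b+b\log n)$, and (2) gives the claim. ∎

### A.1 Products of Sample Covariances

**Lemma 1.** *Suppose $j\ge1$ and the distribution is $(\rho,\tau)$-tame to depth $j-1$. For every fixed vector $w$,*
$$\mathbf E\|\hat\Sigma_iw\|^2\le2\rho^2\|w\|^2,\qquad \mathbf{Var}(w^T\hat v_j)\le(2^j-1)\,\tau^2\rho^{2j-1}\|w\|^2/m .$$

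**Proof.** First,
$$\mathbf E\|\hat\Sigma_iw\|^2\le\|\Sigma w\|^2+\tfrac1m\mathbf E[\|x\|^2(w^Tx)^2]\le2\rho^2\|w\|^2 .$$
For $j=1$, the variance is at most $\mathbf E[y^2(w^Tx)^2]/m\le\tau^2\rho\|w\|^2/m$. For the inductive step, write
$$w^T(\hat v_{j+1}-v_{j+1})=(\hat\Sigma_jw)^T(\hat v_j-v_j)+w^T(\hat\Sigma_j-\Sigma)v_j .$$
The first term has mean zero given batch $j$, so the terms are uncorrelated. By induction and the first bound, the first term has second moment at most $2(2^j-1)\tau^2\rho^{2j+1}\|w\|^2/m$. The second has second moment at most $\mathbf E[f_j^2(w^Tx)^2]/m\le\tau^2\rho^{2j+1}\|w\|^2/m$. ∎

In particular, under tameness to depth $j$, almost every fixed example $z$ satisfies
$$\mathbf E\hat f_j(z)^2\le\tau^2(2\rho^2)^j .\tag3$$

### A.2 Proof of Proposition 2

Let $\eta=\theta/m$. The *upper quantile* of a nonnegative random variable $Y$ is the least $t\ge0$ with $\Pr[Y>t]\le\eta$. It satisfies $\Pr[Y\ge t]\ge\eta$. Therefore, among $N$ independent draws, one reaches $t$ except with probability $e^{-\eta N}\le\theta$.

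*The set $A$.* Let $D$ and $t_0$ be the upper quantiles of $\|x\|^2$ and $|y|$, and put $A_0=\{\|x\|^2\le D,\ |y|\le t_0\}$. Given $A_{j-1}$, take the vector $v_j$ of $P_{A_{j-1}}$. Let $t_j$ be the upper quantile of $\mathbf 1_{A_{j-1}}|v_j^Tx|$, and put
$$A_j=A_{j-1}\cap\{|v_j^Tx|\le t_j\}.$$
The set $A=A_J$ satisfies $P(A^c)\le(J+2)\eta$.

*The parameter $\rho$.* Except with probability $\theta$, some example in step 1 has $\|x\|^2\ge D$, and then $D\le\rho m$.

Let $\lambda$ be the top eigenvalue of $\mathbf E[\mathbf 1_{A_0}xx^T]$, with unit eigenvector $e$. If $\lambda\le D/m$, then $\lambda\le\rho$ on the preceding event. Otherwise, consider $\sum_i\mathbf 1_{A_0}(z_i)(e^Tx_i)^2$. Its mean is $N\lambda$ and its variance is at most $ND\lambda$. It is therefore at least $N\lambda/2\ge m\lambda$ except with probability $4m/N\le\theta$. Again $\lambda\le\rho$.

Condition on an outcome of step 1 with $D\le\rho m$ and $\lambda\le\rho$. Every $P_{A_j}$ then satisfies the norm and covariance conditions of tameness.

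*Tameness.* Define $\tau_0=t_0$ and $\tau_j=j\tau_{j-1}+t_j/\rho^j$. We claim that $P_{A_j}$ is $(\rho,\tau_j)$-tame to depth $j$. This is clear for $j=0$.

For $j\ge1$, use unprimed symbols for $P_{A_{j-1}}$ and primed symbols for $P_{A_j}$. The set $F=A_{j-1}\setminus A_j$ has mass at most $\eta$, and
$$v_1-v_1'=\mathbf E[\mathbf 1_Fyx],\qquad v_{i+1}-v_{i+1}'=\Sigma'(v_i-v_i')+\mathbf E[\mathbf 1_Ff_ix].$$
On $F$ we have $|f_i|\le\tau_{j-1}\rho^i$ for $i\le j-1$. Induction on $i$ gives
$$\|v_i-v_i'\|\le i\eta\,\tau_{j-1}\rho^{i-1}\sqrt{\rho m}\qquad(1\le i\le j).$$
Since $\eta m\le1$, it follows that $|f_i-f_i'|\le i\tau_{j-1}\rho^i$ on $A_j$. Together with $|f_j|\le t_j$ on $A_j$, this proves the claim.

*The parameter $\tau$.* Except with probability $\theta$, some probe has $|y|\ge t_0$, so $\tau_0\le\hat\tau$.

Fix $j\ge1$ with $t_j>0$, and let $v_j$ refer to $P_{A_{j-1}}$. Except with probability $\theta$, some probe lies in $A_{j-1}$ and has $|v_j^Tx|\ge t_j$. Take the first such probe. Let $\tilde v_j$ be the vector that step 2 would produce if its examples were censored to $A_{j-1}$. It is independent of the probes. By Lemma 1 and Chebyshev's inequality, except with probability $\theta$,
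$$|(\tilde v_j-v_j)^Tx|\le\sqrt{2^J/\theta}\;\tau_{j-1}\rho^j .$$

Finally, all examples in step 2 lie in $A$ except with probability $J(J+2)\theta$. In that case $\tilde v_j=\hat v_j$ for all $j$. When all these events hold,
$$\tau_j\le\big(J+\sqrt{2^J/\theta}\big)\tau_{j-1}+\hat\tau\qquad(1\le j\le J),$$
including the indices with $t_j=0$. Hence $\tau_J\le\tau$. The total failure probability is at most $(3+2J+J(J+2))\theta=(J+1)(J+3)\theta$. ∎

### A.3 Proof of Proposition 3

For a function $f$ of independent variables $Z_1,Z_2,\ldots$, let $E_i$ average over $Z_i$. Define
$$D_S=\prod_{i\in S}(I-E_i),\qquad I_S(f)=\mathbf E[(D_Sf)^2\mid Z_S].$$
We include a proof of the following form of the inequality of [12].

**Lemma 2.** *Let $f$ be a finite sum of bounded terms, each depending on at most $h$ variables, and let $\sigma^2=\mathbf{Var}f$. If $I_S(f)\le B^2$ almost surely for every nonempty $S$, then*
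$$\mathbf E(f-\mathbf Ef)^4\le16^h(\sigma^4+2^hB^2\sigma^2).$$

**Proof.** Let $N_i=(I+E_i)/2$. For a Hilbert-valued function $g$ of $Z_i$, write $g=a+r$ with $a=E_ig$. Expanding $\|a+r/2\|^4$, and using $2\|a\|\|r\|^3\le\|a\|^2\|r\|^2+\|r\|^4$, gives
$$E_i\|N_ig\|^4\le\|a\|^4+\tfrac74\|a\|^2E_i\|r\|^2+\tfrac5{16}E_i\|r\|^4\le(E_i\|g\|^2)^2+E_i\|r\|^4.\tag4$$

We claim that every bounded function $g$ of $t$ variables satisfies
$$\mathbf E(N_1\cdots N_tg)^4\le\sum_{S\subseteq[t]}\mathbf E\,I_S(g)^2 .\tag5$$
This is trivial for $t=0$. For the inductive step, fix $Z_t$, apply the hypothesis to $N_tg$, and average over $Z_t$. The term for $S\subseteq[t-1]$ is $\mathbf E\|N_tD_Sg\|^4$, where the norm is that of $L^2(Z_{[t-1]\setminus S})$. By (4), this term is at most $\mathbf E[I_S(g)^2+I_{S\cup\{t\}}(g)^2]$. This proves (5).

Now assume $\mathbf Ef=0$, and let $f=\sum_{|T|\le h}f_T$ be its Hoeffding decomposition. Apply (5) to $g=\sum_T2^{|T|}f_T$, for which $N_1\cdots N_tg=f$. The functions $f_T$ with $T\supseteq S$ are orthogonal given $Z_S$, so $I_S(g)\le4^hI_S(f)$. Finally, $I_\emptyset(f)=\sigma^2$ and
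$$\sum_S\mathbf EI_S(f)=\sum_T2^{|T|}\mathbf Ef_T^2\le2^h\sigma^2 .\qquad∎$$

We apply the lemma with $h=j+1$ to
$$\hat M_j=m^{-(j+1)}\sum y_0(x_0^Tx_1)\cdots(x_{j-1}^Tx_j)y_j,$$
where the sum takes one example from each batch. If $S$ contains two examples from one batch, then $D_S\hat M_j=0$.

Otherwise $S$ consists of examples $z_{i_1},\ldots,z_{i_s}$ from batches $i_1<\cdots<i_s$. The operator $D_S$ annihilates every term that omits one of them. The remaining terms sum to
$$T_S=m^{-s}\,\hat f_{i_1}(z_{i_1})\prod_{l=1}^{s-1}\Big(x_{i_l}^T\hat\Sigma_{i_l+1}\cdots\hat\Sigma_{i_{l+1}-1}x_{i_{l+1}}\Big)\,\hat f'_{j-i_s}(z_{i_s}),$$
where $\hat f'$ is built from the batches in reverse order.

Given the examples in $S$, these factors are independent. Inequality (3) bounds the two outer factors. By Lemma 1, a middle factor with gap $g=i_{l+1}-i_l$ has second moment at most $(\rho m)^2(2\rho^2)^{g-1}\le m^2(2\rho^2)^g$. Multiplying,
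$$\mathbf E[T_S^2\mid Z_S]\le\tau^4(2\rho^2)^j/m^2 .$$
The function $D_ST_S$ is a signed sum of $2^s$ averages of $T_S$, and each obeys the same bound by Jensen's inequality. Lemma 2 therefore applies with $B=2^{j+1}2^{j/2}\tau^2\rho^j/m$. ∎

### A.4 Proof of Proposition 4

Subgaussianity bounds the fourth moments of $y$ and of every unit projection of $x$. Hence $\mathbf E\|\hat\mu_0\|^2\le C\rho_0$, and
$$\mathbf E\|\hat\Sigma_iw\|^2\le\|\Sigma w\|^2+\frac1m\sum_{r=1}^d\mathbf E[(w^Tx)^2(e_r^Tx)^2]\le C\rho_0\|w\|^2 .$$
It follows that $\mathbf E\|\hat v_j\|^2\le C\rho_0^j$. We use the convention $\|\hat v_0\|=1$.

Given all batches except batch $i$, the statistic $\hat M_j$ is the average of $\hat f_i(z)\hat f'_{j-i}(z)$ over that batch. Its conditional variance is at most $C\|\hat v_i\|^2\|\hat v'_{j-i}\|^2/m$, and these two norms are independent. The Efron–Stein inequality gives $\mathbf{Var}\,\hat M_j\le C\rho_0^j/m$.

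The standard net argument [17, Theorem 5.39 and Remark 5.40] gives $\|\sum_{i\le N}x_ix_i^T\|\le C(N+d)$ with probability at least $1-\delta/4$. Thus $\rho\le C\rho_0$. Markov's inequality for $\|\hat v_j\|^2$, followed by a subgaussian union bound over the probes, gives $\hat f_j(z)^2\le C\rho_0^j\log N$ for all probes and all $j\le J$, with probability at least $1-\delta/4$. ∎

## Appendix B: Proof of Theorem 3

We first choose the polynomial and the thresholds. The polynomial comes from Fourier mollification, as in [4].

**Lemma 3.** *For every $\epsilon\in(0,1)$ there are a polynomial $p\ge\mathbf 1_{(-\infty,0]}$ and a finite set $\mathcal T$ with the following property. In every Gaussian model of Theorem 3, the vector $\bar\beta=\Sigma^{-1}\mu$ satisfies*
$$\min_{t\in\mathcal T}\mathbf E\,p\big(y(\bar\beta^Tx-t)\big)\le\mathrm{err}(P)+\epsilon/2 .$$

**Proof.** Write $\mathbf E[y\mid x]=g(\zeta)$, where $\zeta\sim N(0,1)$ is linear in $x$ and $g$ is nondecreasing. Gaussian conditioning gives $\bar\beta^Tx=\lambda\zeta$, with $\lambda=\mathbf E[\zeta g(\zeta)]\in[0,1]$. An optimal classifier thresholds $\zeta$ at some $t^*\in[-\infty,\infty]$.

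Choose $\lambda_0\in(0,1)$ and $L\ge1$ so that
$$2\sqrt{\lambda_0}+\Pr[\lambda_0|\zeta|\ge\tfrac12]\le\epsilon/4,\qquad \Pr[|\zeta|>L]\le\epsilon/8 .$$
Put $s=\epsilon\lambda_0/16$, and let $\mathcal T$ be a finite $s$-net of $[-L,L]$ containing $\pm1$. We claim that some $t\in\mathcal T$ satisfies
$$\Pr[y(\lambda\zeta-t)\le s]\le\mathrm{err}(P)+\epsilon/4.\tag6$$

Suppose $\lambda\ge\lambda_0$. Let $t'$ be the point of $[-L,L]$ nearest to $t^*$. Thresholding at $t'$ costs at most $\epsilon/8$ in error. Take $t$ within $s$ of $\lambda t'$. The event in (6) implies $y(\zeta-t')\le0$ or $|\zeta-t'|\le\epsilon/8$, which gives (6).

Suppose $\lambda<\lambda_0$. For an independent copy $\zeta'$, monotonicity gives $\mathbf E[|\zeta-\zeta'|\,|g(\zeta)-g(\zeta')|]=2\lambda$. Splitting at $|\zeta-\zeta'|=\sqrt{\lambda_0}$ yields $\mathbf E|g(\zeta)-g(\zeta')|\le4\sqrt{\lambda_0}$. The better constant classifier therefore has excess error $\frac12(\mathbf E|g|-|\mathbf Eg|)\le2\sqrt{\lambda_0}$. One of $t=\pm1$ then satisfies (6).

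Next let $\xi$ have the Fejér density, whose characteristic function is $(1-|\omega|)_+$. Choose $B$ with $\Pr[|\xi|\ge Bs/2]\le s/2$, and put
$$\psi(v)=\Pr[\xi\ge B(v-s/2)]+s/2 .$$
Then $\mathbf 1\{v\le0\}\le\psi(v)\le\mathbf 1\{v\le s\}+s$. Fourier inversion gives $|\psi^{(q)}|\le B^q$ for $q\ge1$.

For even $q$, let $p$ be the Taylor polynomial of $\psi$ at zero of degree $q-1$, plus $(Bv)^q/q!$. Then $\psi\le p\le\psi+2(Bv)^q/q!$. Choose $q$ so that $2B^q\mathbf E(|\zeta|+L)^q/q!\le\epsilon/8$. Since $s\le\epsilon/8$, the lemma follows from (6). ∎

Write $\|w\|_\Sigma^2=w^T\Sigma w$. In the Gaussian model, the mean value theorem and Cauchy–Schwarz show that $w\mapsto\mathbf Ep(y(w^Tx-t))$ is Lipschitz in this norm on $\{\|w\|_\Sigma\le2\}$. The Lipschitz constant $C_p$ depends only on $p$ and $L$. Also $\|\beta^\circ\|_\Sigma\le1$ and $\|\beta^\circ-\bar\beta\|_\Sigma\le(1-1/\kappa)^k$. Choose $k\ge1$ with $C_p(1-1/\kappa)^k\le\epsilon/4$, and set $c=1/(3kq+2)$. As before, $\theta$ is a small constant and $m\ge n/C$.

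**Soundness.** Condition on a successful calibration, and suppose the later examples come from $Q=P_A$. Let $\beta^\circ_Q$ be the vector $\beta^\circ$ of $Q$. Then $T(t)$ has mean
$$\Phi(t)=\mathbf E_Q\,p\big(y(x^T\beta^\circ_Q-t)\big)\ge\mathrm{err}(P).$$
The inequality holds because a censored example has margin zero and $p(0)\ge1$.

By (3), Lemma 1 and Minkowski's inequality, for $Q$-almost every fixed $x$ and every fixed $w$,
$$\mathbf E(\hat\beta_l^Tx-t)^2\le\Gamma,\qquad \mathbf{Var}(w^T\hat\beta_l)\le\Gamma\|w\|^2/(\rho m).$$
The first bound shows that the expected variance of $T_r(t)$, given all the $\hat\beta_l$, is at most $\Gamma^r/m$.

The conditional mean of $T_r(t)$ is affine in each $\hat\beta_l$ with $l\le r$, and its gradient is
$$w=\mathbf E_z\Big[yx\prod_{i\le r,\ i\ne l}y(\hat\beta_i^Tx-t)\Big].$$
Since $\|\mathbf E_Q[\phi x]\|^2\le\rho\,\mathbf E_Q\phi^2$ for every function $\phi$, we have $\mathbf E\|w\|^2\le\rho\Gamma^{r-1}$. By Efron–Stein, the conditional mean has variance at most $r\Gamma^r/m$. Thus $\mathbf{Var}\,T_r(t)\le(r+1)\Gamma^r/m$.

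Chebyshev's inequality now gives $|T(t)-\Phi(t)|\le\Delta$ for all $t\in\mathcal T$, except with probability $\delta/4$. Choose $\theta$ so that calibration succeeds and all later examples lie in $A$, except with probability $\delta/4$. Then with probability at least $1-\delta/2$,
$$\mathrm{err}(P)\le U\le\min_t\Phi(t)+2\Delta.\tag7$$

**Completeness.** In the Gaussian model, $P(A^c)=O(1/m)$. By Cauchy–Schwarz, censoring changes $\mu$ and $\Sigma$ by $O(m^{-1/2})$ in Euclidean and operator norm respectively. Hence $\|\beta_Q^\circ-\beta^\circ\|=O(m^{-1/2})$. Since $p\ge0$,
$$\Phi(t)\le\mathbf E_P\,p\big(y(x^T\beta^\circ_Q-t)\big)+p(0)P(A^c).$$
Lemma 3 and the choice of $k$ give $\min_t\Phi(t)\le\mathrm{err}(P)+3\epsilon/4+o(1)$.

By Proposition 4, $\Gamma\le C\rho_0^{3k}\log n$ with probability at least $1-\delta/2$. Since $\rho_0=O(d^c)$, this gives
$$\Delta^2\le C(\log d)^q\,d^{(3kq+1)c-1}=o(1).$$
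The theorem follows from (7). ∎

## Appendix C: Lower Bounds

### C.1 Proof of Theorem 2

Let $X$ be the $n\times d$ matrix of features, $\mathbf y$ the vector of labels, and $W=XX^T$. The main step is the following proposition.

**Proposition 5.** *Let $P$ be as in Theorem 2, and let $u\perp\mathcal K_k$ with $\|u\|\le1$. Let $P_t$ be obtained from $P$ by adding independent $N(0,tuu^T)$ noise to $x$. The laws of $(\mathbf y,W)$ under $P$ and $P_{1/\epsilon}$ are at total variation distance at most*
$$C\Big(\sqrt{n/d}+\sqrt{n^{2k+3}/d^{2k+2}}\Big).$$

To deduce the theorem, let $\beta_k$ minimize $\ell$ over $\mathcal K_k$, and put
$$u=\mu-\Sigma\beta_k=\mathbf E[(y-\beta_k^Tx)x].$$
Optimality gives $u\perp\mathcal K_k$, and Cauchy–Schwarz gives $\|u\|^2\le\|\Sigma\|\ell_k\le1$. By convexity and $u^T\beta_k=0$, every $\beta$ satisfies $\ell(\beta)\ge\ell_k-2u^T\beta$. Its loss under $P_{1/\epsilon}$ is therefore
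$$\ell(\beta)+(u^T\beta)^2/\epsilon\ \ge\ \ell_k-\epsilon.\tag8$$
Residuals are centered Gaussians. By Cauchy–Schwarz, discarding mass $\gamma$ removes at most a $\sqrt{3\gamma}$ fraction of the loss. Hence $\mathrm{opt}_\gamma(P_{1/\epsilon})\ge\ell_k-\epsilon-\sqrt{3\gamma}$, and the same holds for every rotation of $P_{1/\epsilon}$.

The event in (1) thus has probability at most $\delta$ on a randomly rotated sample from $P_{1/\epsilon}$. Matrices with the same Gram matrix differ by a rotation. So the conditional law of a randomly rotated sample given $(\mathbf y,W)$ does not depend on the distribution. Proposition 5 now gives (1). ∎

### C.2 Proof of Proposition 5

Constants in this subsection and the next depend only on $k,\kappa,\epsilon$. We may assume that $d$ is large and $2\le n\le d/(8\kappa)$. The other cases follow by enlarging $C$ or adding an example.

The labels have the same law under every $P_t$, so fix $\mathbf y$. Under $P_t$,
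$$X=\mathbf y\mu^T+GV^{1/2},\qquad V=\Sigma-\mu\mu^T+tuu^T,$$
where $G$ is a standard Gaussian $n\times d$ matrix. Here $\|\mu\|\le1$ and $\|V\|\le1+1/\epsilon$. Since $u\perp\mathcal K_k$, the matrix $V$ maps $\mathcal K_j$ into $\mathcal K_{j+1}$ for $j\le k$. Therefore
$$\mu^TV^ju=0\qquad(0\le j<k).\tag9$$

Let $\mathcal S$ be the space of symmetric $n\times n$ matrices with the Frobenius inner product. Let $h:\mathcal S\to[-1,1]$ be smooth and compactly supported. Such functions determine total variation distance, so it suffices to bound $\frac d{dt}\mathbf Eh(W)$.

Let $\partial_{ab}$ differentiate along $E_{ab}=(e_ae_b^T+e_be_a^T)/2$. View $\partial=(\partial_{ab})$ as a symmetric matrix of commuting operators. Its matrix powers define symmetric matrices $H_l=(\partial^lh)(W)$. Moving row $a$ of $X$ in direction $w$ has derivative
$$\nabla_{a,w}\,\phi(W)=2\sum_c(Xw)_c\,(\partial_{ac}\phi)(W).\tag{10}$$
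The heat equation and (10) give
$$\frac d{dt}\mathbf Eh(W)=\frac12\sum_a\mathbf E\nabla_{a,u}^2h(W)=\|u\|^2\,\mathbf E\,\mathrm{tr}H_1+2\,\mathbf E[(Xu)^TH_2Xu].\tag{11}$$

If $v\perp\mu$, then $(Xv)_a$ is centered, and Stein's identity reads $\mathbf E[(Xv)_a\Phi(X)]=\mathbf E\nabla_{a,Vv}\Phi(X)$. Apply this with $\Phi=(H_lXw)_a$ and sum over $a$:
$$\mathbf E[(Xv)^TH_lXw]=(v^TVw)\,\mathbf E\,\mathrm{tr}H_l+2\,\mathbf E[(XVv)^TH_{l+1}Xw].$$
By (9), we may use this identity $k$ times on each side of the quadratic form in (11). With $s=XV^ku$, we obtain
$$\frac d{dt}\mathbf Eh(W)=\sum_{l=1}^{2k+1}c_l\,\mathbf E\,\mathrm{tr}H_l+2^{2k+1}\,\mathbf E[s^TH_{2k+2}s],\qquad|c_l|\le C.\tag{12}$$

It remains to remove the derivatives from $h$. For a Hilbert-valued function $\Theta$ of $G$, let
$$\|\Theta\|_{j,p}=\sum_{i=0}^j\big(\mathbf E\|\nabla^i\Theta\|^p\big)^{1/p},$$
where $\nabla$ differentiates in $G$ and tensors carry the Hilbert–Schmidt norm.

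**Lemma 4.** *For $l\le2k+2$ and every polynomial map $\Theta$ from $G$ to $\mathcal S^{\otimes l}$,*
$$\big|\mathbf E\langle\Theta,h^{(l)}(W)\rangle\big|\le Cd^{-l/2}\,\|\Theta\|_{l,2^{l+1}} .$$

We have $\mathrm{tr}H_l=\langle\Theta,h^{(l)}(W)\rangle$ for the constant tensor
$$\Theta=\sum_{a_1,\ldots,a_l}E_{a_1a_2}\otimes\cdots\otimes E_{a_la_1}.$$
This is the orthogonal projection onto $\mathcal S^{\otimes l}$ of a sum of $n^l$ orthonormal tensors. Lemma 4 gives $|\mathbf E\,\mathrm{tr}H_l|\le C(n/d)^{l/2}$.

Similarly, $s^TH_ls$ corresponds to
$$\Theta=\sum_{a_0,\ldots,a_l}s_{a_0}s_{a_l}\,E_{a_0a_1}\otimes\cdots\otimes E_{a_{l-1}a_l}.$$
This is the image of $ss^T$ under a fixed linear map of norm at most $n^{(l-1)/2}$. The vector $s$ is affine in $G$, its mean has norm at most $C\|\mathbf y\|$, and $\|\nabla s\|\le C\sqrt n$. Hence $\|ss^T\|_{l,2^{l+1}}\le C(n+\|\mathbf y\|^2)$.

Substituting these bounds into (12) gives
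$$\Big|\frac d{dt}\mathbf Eh(W)\Big|\le C\sqrt{n/d}+C\,\frac{n^{k+1/2}(n+\|\mathbf y\|^2)}{d^{k+1}} .$$
Integrate over $t\in[0,1/\epsilon]$, take the supremum over $h$, and use $\mathbf E\|\mathbf y\|^2=n$. ∎

### C.3 Proof of Lemma 4

We use two standard facts.

**Fact 1** [9, Proposition A.3]. *Let $G'$ be a standard Gaussian $n\times d'$ matrix with $2\le n\le d'$, and let $r=d'-n+1$. Then $\Pr[\sigma_{\min}(G')^{-1}\ge v]\le(e\sqrt{d'}/(rv))^r$ for $v>0$.*

Consequently, $\mathbf E\,\sigma_{\min}(G')^{-p}\le C_p(d')^{-p/2}$ when $n\le d'/2$ and $d'\ge4p$.

**Fact 2** (Meyer's inequality, [15, Section 1.5]). *Let $\nabla^*$ be the adjoint of $\nabla$ under the standard Gaussian measure, acting on Hilbert-valued vector fields. For $1<p<\infty$, we have $\|\nabla^*\Xi\|_{j,p}\le C_{j,p}\|\Xi\|_{j+1,p}$. The constant does not depend on any dimension.*

*A direction that moves $W$ by a prescribed matrix.* At least $d/(2\kappa)$ eigenvalues of $\Sigma$ are at least $1/(2\kappa)$. By interlacing, $V$ has at most one fewer. Intersect the span of the corresponding eigenvectors of $V$ with $\mu^\perp$. The result has dimension $d'\ge d/(4\kappa)$. Let the columns of $\Psi$ be an orthonormal basis for it, and define
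$$X_1=X\Psi,\qquad Y=(X_1X_1^T)^{-1}X_1,\qquad BF=\tfrac12FY\Psi^TV^{-1/2}\quad(F\in\mathcal S).$$
Here $V^{-1/2}$ is a pseudoinverse, and $\|\Psi^TV^{-1/2}\|\le\sqrt{2\kappa}$.

Moving $G$ in direction $BF$ moves $X$ in direction $\frac12FY\Psi^T$. Since $YX_1^T=I$, it moves $W$ in direction exactly $F$.

The rows of $X_1$ are independent centered Gaussians with covariance at least $I/(2\kappa)$. By Fact 1, $\mathbf E\|Y\|^p\le C_pd^{-p/2}$ for each fixed $p$ and large $d$.

*Derivatives of $B$.* Let $\Pi=X_1^TY$, which is an orthogonal projection. Moving $X_1$ in direction $Z$ gives
$$\dot Y=YY^TZ(I-\Pi)-YZ^TY,\qquad \dot\Pi=(I-\Pi)Z^TY+Y^TZ(I-\Pi).$$
By induction, the $r$th derivative of $Y$ in directions $Z_1,\ldots,Z_r$ has operator norm at most $C_r\|Y\|^{r+1}\prod_i\|Z_i\|$.

The squared Hilbert–Schmidt norm of a multilinear map equals its mean squared norm at independent standard Gaussian arguments. Take such $n\times d$ matrices $Z_i$, which satisfy $\mathbf E\|Z_i\|^2\le Cd$. Then
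$$\|\nabla^r(BF)\|^2=\mathbf E_Z\big\|\nabla^r(BF)[Z_1,\ldots,Z_r]\big\|_{\mathrm F}^2\le C\,\|F\|_{\mathrm F}^2\,\|Y\|^{2r+2}d^{\,r}.$$
So for each fixed $r$ and $p$, the operator norm of $F\mapsto\nabla^r(BF)$ has $L^p$ norm at most $Cd^{-1/2}$.

The matrices $X_1$ of deficient rank form an algebraic set of codimension at least two, which almost every coordinate line misses. The classical derivatives above are therefore also Sobolev derivatives. Let $B$ act on the first tensor factor of $\Theta$. The product rule and Hölder's inequality give
$$\|B\Theta\|_{j,p}\le Cd^{-1/2}\|\Theta\|_{j,2p}.\tag{13}$$

*Integration by parts.* Since the direction $BF$ moves $W$ by $F$,
$$\mathbf E\langle\Theta,h^{(l)}(W)\rangle=\mathbf E\big\langle B\Theta,\nabla[h^{(l-1)}(W)]\big\rangle=\mathbf E\big\langle\nabla^*(B\Theta),h^{(l-1)}(W)\big\rangle .$$
By Fact 2 and (13), $\|\nabla^*(B\Theta)\|_{j,p}\le Cd^{-1/2}\|\Theta\|_{j+1,2p}$. After $l$ repetitions, the expectation equals $\mathbf E[\Theta'h(W)]$ for a scalar $\Theta'$ with $\|\Theta'\|_{0,2}\le Cd^{-l/2}\|\Theta\|_{l,2^{l+1}}$. The lemma follows from $|h|\le1$. ∎

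### C.4 Proofs of the Corollaries and Proposition 1

**Proof of Corollary 1.** The second statement follows from Theorem 2 applied with $\epsilon/2$. For the first, note that the distributions are $2$-subgaussian and that $b\log n\to0$. It remains to bound the coefficients of an optimal $a$.

Put $r(s)=\sum_ja_js^j$ and $\beta^*=\Sigma^{-1}\mu$. Then
$$\ell(\beta_a)=\ell(\beta^*)+(\beta^*)^T\Sigma\,r(\Sigma)^2\beta^*.$$
Factor $r(s)=\prod_{i=1}^k(1-\omega_is)$ over $\mathbb C$. Replace each $\omega_i$ by its nearest point in $[1,\kappa]$. For $s\in[1/\kappa,1]$, this does not increase $|1-\omega_is|=s\,|1/s-\omega_i|$. Thus some optimal $a$ has $\|a\|\le(1+\kappa)^k$, and Theorem 1 gives $U\le\ell_k+o(1)$. ∎

**Proof of Corollary 2.** Consider a centered Gaussian with $\mathbf Ey^2=1$ and optimal squared loss $\ell^*$. The best classifier for $\mathrm{sgn}\,y$ has error $\frac1\pi\arcsin\sqrt{\ell^*}$. By (8), $\ell^*\ge\ell_k-\epsilon$ under $P_{1/\epsilon}$. Taking signs cannot increase total variation distance, so the proof of Theorem 2 applies. ∎

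**Proof of Proposition 1.** We may assume that $d$ is large and $2\le n\le d/2$. Let $O$ be the hidden rotation, and let $\Pi$ project onto the row space of $X$. A predictor $\hat\beta$ has loss at least
$$1-2\hat\beta^TO\mu+\|\hat\beta\|^2/\kappa .$$
Replacing $O$ by $O(2\Pi-I)$ preserves both its conditional law and the observed sample. It reverses the sign of $O(I-\Pi)\mu$. Averaged over these two rotations, the loss is at least
$$1-2\hat\beta^TO\Pi\mu+\|\hat\beta\|^2/\kappa\ \ge\ 1-\kappa\|\Pi\mu\|^2 .$$
Finally, $\|\Pi\mu\|\le\|X\mu\|/\sigma_{\min}(X)$ and $\mathbf E\|X\mu\|^4\le3n^2$. Cauchy–Schwarz and Fact 1 give $\mathbf E\|\Pi\mu\|^2\le C\kappa n/d$. ∎
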